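\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}[section]

\newcommand{\VAF}{\mathit{VAF}}
\newcommand{\AF}{\mathit{AF}}
\newcommand{\val}{\mathit{val}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\fvs}{\operatorname{fvs}}

\title{The Price of Not Knowing the Values\\ in Value-Based Argumentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In value-based argumentation, an agent's ranking of values determines which attacks she regards as successful. Lisowski, Doutre and Grandi studied rules that merge the resulting defeat graphs into a defeat graph of the underlying framework without being told that framework. They noted that copying a representative voter always works, and left open whether distance minimisation can be made to work. We show that, in the worst case, almost nothing improves on copying a voter. For every $n\ge 3$ we construct two frameworks with $\lceil 2\sqrt n\rceil+1$ values that explain the same $n$ graphs. Every defeat graph common to both contains an attack rejected by at least $n-1$ agents, and its total distance to the agents is at least $2-2/n-\varepsilon$ times the optimum. The factor $2-2/n$ is optimal, and the number of values used to force such an attack is optimal up to one. With at most $k$ values, the share of agents guaranteed to back each decision falls from $1/k$, when the framework is known, to $(4+o(1))/k^2$ when it is not, and the best approximation ratio is $2-(8+o(1))/k^2$. The same two asymptotic values hold for unanimous preference aggregation rules that are interpretation independent on one known framework.
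\end{abstract}

\section{Introduction}

People who agree on the arguments in a debate may still disagree on which objections succeed. Value-based argumentation \cite{BC03} explains this by attaching a value to each argument of an attack graph \cite{Dung95}. An agent ranks the values and discards the attacks that lead from a lower value to a higher one. What remains is her \emph{defeat graph}. A group that wants a common position needs a collective graph, and this graph should again be explained by a ranking of the values.

Lisowski, Doutre and Grandi \cite{LDG19} compared three ways of finding one. We can aggregate the defeat graphs, aggregate the rankings, or aggregate rankings retrieved from the graphs. For the first two methods they proved impossibility theorems by reduction to Arrow's theorem. These theorems rest on independence, and they do not say how good a rule can be once independence is given up.

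A second difficulty remains without independence. A graph aggregation rule does not see the values, and the same submitted graphs may be explained by several frameworks. Its output must be a defeat graph of all of them. A \emph{representative-voter rule}, which returns one of the submitted graphs, meets this requirement. At the end of their Section~3.1, the authors of \cite{LDG19} consider returning a defeat graph at minimum distance from the submitted ones. They point out that a second framework might fail to explain the result, and leave the matter for future work.

The aim of this paper is to settle that question and to measure what any rule can achieve. We use two measures. The \emph{cost} of a graph is its total distance to the submitted graphs. Its \emph{backing} is the share of agents who agree with its least popular decision.

\paragraph{Our contribution}
We work in the model of \cite{LDG19}, with one value per argument and strict rankings. Throughout, $n$ is the number of agents, $k$ bounds the number of values, and
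\[
h_k=\lfloor k^2/4\rfloor .
\]
We first show that the second framework is a real obstacle (Theorem~\ref{thm:graph}). If $3\le n\le h_{k-1}$, there is a profile on which every rule that is correct for all frameworks with $k$ values has backing at most $1/n$ and cost at least $2-2/n-\varepsilon$ times the optimum. No further axiom is assumed.

We then turn to the other two methods. Suppose that a unanimous preference aggregation rule is designed for one known framework, and that its collective graph may depend only on the individual graphs. The same bounds hold with $O(\log n)$ more values (Corollary~\ref{cor:pref}), because a few isolated attacks force the rule to copy an agent (Theorem~\ref{thm:copy}). Retrieved orderings avoid these bounds when the framework is known. However, under the Unique Games Conjecture, for fixed $n\ge3$ and an unbounded number of values, it is NP-hard for any method to improve on the factor $2-2/n$ by a constant (Proposition~\ref{prop:hard}).

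Finally, we prove matching guarantees. Some submitted graph has backing at least $1/h_k$ if $k\ge4$ (Theorem~\ref{thm:backing}), and some submitted graph has cost at most $2-2/h_k$ times the optimum if $k\ge12$ (Theorem~\ref{thm:cost}). Both constants are exact for representative-voter rules. So, for $k\ge12$, no correct rule for $k$ values has a better guarantee than representative voters have for $k-1$ values. We also give a rule that raises the backing to $1/(h_k-1)$ for $k\ge5$. It shows that, for infinitely many $n$, our example forces backing $1/n$ with the least possible number of values.

\paragraph{Related Work}
Which profiles can be explained by a value-based framework was studied by Airiau \emph{et al.} \cite{ABEMR17}, and recently for context-dependent defeat by Sadowski and Chudziak \cite{SC26}. We ask which further graphs all explanations of a profile have in common. The preservation of given properties by graph aggregation rules is the subject of \cite{EG17,CE19}.

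Apart from \cite{LDG19}, the closest work is on binary aggregation. Grandi and Endriss \cite{GE13} showed that only representative-voter rules preserve \emph{all} propositional constraints. This does not settle our problem, since frameworks with $k$ values express only special constraints and admit other rules (Theorem~\ref{thm:backing}). Endriss and Grandi \cite{EG14} analysed representative voters as $2$-approximations of distance minimisation, and the idea of improving this constant when there are few issues comes from that line of work. The bound $2-2/n$ for the best input is folklore; see also \cite{ACN08}. Treating each pair of values as an issue gives $2-2/\binom k2$. Theorem~\ref{thm:cost} uses transitivity to replace $\binom k2$ by the exact value $h_k$.

When the framework is known, the optimal backing $1/k$ is the classical acyclicity threshold for supermajorities \cite{Gre79,Nak79}. Comparing a rule with an optimum that it lacks the information to find follows the notion of distortion \cite{PR06}.

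With a known framework, minimising cost is Kemeny aggregation with weights on pairs of values. The unweighted problem is NP-hard for three voters \cite{Pet26,Mad26} but has an approximation scheme \cite{KS07}, and ratios below $2$ are known when the weights are attached to single alternatives \cite{CDN26}. Our hardness result for weights on pairs is a short consequence of a theorem of Svensson \cite{Sve13}.

\paragraph{Paper structure}
Section~2 gives the definitions and a running example. Section~3 proves the lower bounds for the three methods. Section~4 proves the matching guarantees, and Section~5 concludes.

\section{The setting}

All sets are finite, and $[s]=\{1,\dots,s\}$. We identify a graph on a set $A$ of arguments with its set of attacks, a subset of $A^2$.

\begin{definition}
A \emph{value-based argumentation framework} is a tuple $\VAF=\langle A,\to,V,\val\rangle$ with ${\to}\subseteq A^2$ and $\val:A\to V$. It is a \emph{$k$-VAF} if $|V|\le k$. The \emph{type} of an attack $a\to b$ is $(\val(a),\val(b))$. Two distinct values $u,v$ are \emph{linked} if some attack has type $(u,v)$ or $(v,u)$.
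\end{definition}

\begin{definition}
An \emph{audience} is a strict linear order $\succ$ on $V$. It \emph{keeps} an attack of type $(u,v)$ if $u=v$ or $u\succ v$, and \emph{blocks} it otherwise. The kept attacks form the \emph{defeat graph} induced by $\succ$. A framework \emph{justifies} a profile $\mathbf{AF}=\langle \AF_1,\dots,\AF_n\rangle$ if every $\AF_i$ is one of its defeat graphs.
\end{definition}

Two audiences induce the same defeat graph exactly when they agree on all linked pairs. An audience \emph{extends} a digraph on $V$ if $u\succ v$ for each arc $(u,v)$, and it \emph{reverses} the arc $(u,v)$ if $v\succ u$. Adding unused values changes no defeat graph, so we may assume that a $k$-VAF has exactly $k$ values when this is convenient.

Our running example is a profile with two different justifications.

\begin{example}[The grid debate]\label{ex:grid}
Let $s,t\ge2$ and $M\ge1$. The agents are $n\ge3$ distinct cells of the grid $[s]\times[t]$. There is a \emph{row attack} $r_i$ for each $i\in[s]$, a \emph{column attack} $c_j$ for each $j\in[t]$, and a \emph{bundle} $B_{ij}$ of $M$ attacks for each $(i,j)\in[s]\times[t]$. Every attack has two arguments of its own, so we may choose the types freely.

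The values are $x_1,\dots,x_s$, $y_1,\dots,y_t$ and $z$, with indices read modulo $s$ and $t$ respectively. The following table of types defines two frameworks.
\[
\begin{array}{c|ccc}
 & r_i & c_j & \text{attacks in } B_{ij}\\ \hline
\VAF^{\circ} & (x_{i+1},x_i) & (y_j,y_{j-1}) & (y_j,x_i)\\
\VAF^{\star} & (z,x_i) & (y_j,z) & (y_j,x_i)
\end{array}
\]
Agent $(i,j)$ has the audience
\[
x_{i+1}\succ\dots\succ x_{i+s-1}\ \succ\ y_j\succ z\succ x_i\ \succ\ y_{j+1}\succ\dots\succ y_{j+t-1}.
\]
For this audience, each of $x_{p+1}\succ x_p$ and $z\succ x_p$ holds exactly when $p=i$. Each of $y_q\succ y_{q-1}$ and $y_q\succ z$ holds exactly when $q=j$. Finally, $y_q\succ x_p$ holds exactly when $(p,q)=(i,j)$. So in \emph{both} frameworks her defeat graph is
\[
\AF_{ij}=\{r_i,c_j\}\cup B_{ij}.
\]
Note that $\VAF^\circ$ does not use $z$, so it can also be regarded as an $(s+t)$-VAF.
\end{example}

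\subsection{Aggregation rules}

A \emph{graph aggregation rule} maps each profile of graphs on a set of arguments to a graph on that set. Only its behaviour on justifiable profiles will matter.

\begin{definition}[Preservation]
A graph aggregation rule $F$ is \emph{$k$-preserving} if, for every profile $\mathbf{AF}$, the graph $F(\mathbf{AF})$ is a defeat graph of every $k$-VAF that justifies $\mathbf{AF}$.
\end{definition}

A rule preserves being a defeat graph of every framework, as in Section~3.1 of \cite{LDG19}, when it is $k$-preserving for all $k$. This holds for every \emph{representative-voter rule}, that is, every rule whose output is always a member of the profile.

A \emph{preference aggregation rule} maps each profile of audiences on $V$ to an audience. It is \emph{unanimous} if it ranks $u$ above $v$ whenever all agents do.

\begin{definition}[Interpretation independence on one framework]
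A preference aggregation rule $F$ is \emph{interpretation independent on $\VAF$} if $F(\mathbf P)$ and $F(\mathbf P')$ induce the same defeat graph of $\VAF$ whenever $\mathbf P$ and $\mathbf P'$ induce the same profile of defeat graphs of $\VAF$.
\end{definition}

In \cite{LDG19} this is required for all frameworks at once, which for three or more values leaves only dictatorships among the unanimous rules. For a single framework there are other rules. Given any representative-voter rule, apply it to the induced graphs and return the audience of the first agent whose graph is selected. This rule is unanimous and interpretation independent on the given framework.

\subsection{Quality of a collective graph}

\begin{definition}[Cost and backing]
Fix a profile $\mathbf{AF}$. The \emph{cost} of a graph $G$ is $\cost(G)=\sum_{i}|G\mathbin{\triangle}\AF_i|$. For a justifying framework, $\opt(\VAF)$ is the least cost of one of its defeat graphs. The \emph{backing} of $G$ is
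\[
\min_{(a,b)\in A^2}\ \frac1n\,\bigl|\{i : (a,b)\in \AF_i \Leftrightarrow (a,b)\in G\}\bigr| .
\]
\end{definition}

Thus $G$ has backing at least $\delta$ exactly when it follows every majority of more than $(1-\delta)n$ agents. A rule has \emph{ratio} at most $\rho$ on a class of frameworks if, for each framework $\VAF$ in the class and each profile that it justifies, the output has cost at most $\rho\cdot\opt(\VAF)$.

If the framework is known, ratio $1$ is attainable by definition. To describe the attainable backing, fix a framework and the agents' audiences. Let $S_\delta$ be the digraph on $V$ that has an arc $(u,v)$ whenever $u,v$ are linked and fewer than $\delta n$ agents rank $v$ above $u$. The following argument is standard \cite{Gre79,Nak79}.

\begin{observation}\label{obs:known}
For a $k$-VAF with $k\ge2$ and for $0<\delta\le1/k$, the digraph $S_\delta$ is acyclic. Every audience that extends it induces a graph with backing at least $\delta$.
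\end{observation}

\begin{proof}
Each agent reverses some arc of any directed cycle. A cycle has at most $k$ arcs, and each is reversed by fewer than $n/k$ agents, so there is no cycle. Let $\succ$ extend $S_\delta$, and let $u\succ v$ be linked values. Then $(v,u)$ is not an arc, so at least $\delta n$ agents rank $u$ above $v$. This covers all attacks between distinct values. On every other pair of arguments all defeat graphs agree.
\end{proof}

The value $1/k$ cannot be increased. On an attack cycle of $k$ arguments with distinct values, the $k$ cyclic shifts of the natural order each block one attack, a different one for each shift, and every audience blocks at least one.

\section{Impossibility Results}

We now go through the three methods of \cite{LDG19}. For the first two, the plan is to force a whole bundle of the grid debate into the collective graph.

\begin{lemma}\label{lem:bundle}
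In the grid debate, $\opt(\VAF^\circ)$ and $\opt(\VAF^\star)$ are at most $n(M+4)$. Every graph that contains a bundle has backing at most $1/n$ and cost at least $2M(n-1)$.
\end{lemma}

\begin{proof}
The audience $x_1\succ\dots\succ x_s\succ z\succ y_1\succ\dots\succ y_t$ induces $\{r_s,c_1\}$ in $\VAF^\circ$ and the empty graph in $\VAF^\star$. Each submitted graph has $M+2$ attacks, which gives the first claim.

Let $G\supseteq B_{ij}$. Each attack of $B_{ij}$ is submitted by at most one agent. So the backing is at most $1/n$, and these attacks contribute at least $M(n-1)$ to the cost. At least $n-1$ other bundles are each submitted by exactly one agent. Each of their attacks contributes at least $1$, whether or not it is in $G$.
\end{proof}

\subsection{Graph aggregation}

\begin{theorem}\label{thm:graph}
Let $3\le n\le h_{k-1}$ and $\varepsilon>0$. There are two $k$-VAFs, differing only in the assignment of values, and a profile of $n$ graphs justified by both, with the following property. Every graph that is a defeat graph of both frameworks has backing at most $1/n$, and has cost at least $2-2/n-\varepsilon$ times the optimum of either framework. In particular, this holds for the output of every $k$-preserving rule.
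\end{theorem}

\begin{proof}
Put $s=\lfloor(k-1)/2\rfloor$ and $t=\lceil(k-1)/2\rceil$. Then $st=h_{k-1}\ge n\ge3$, so $s,t\ge2$. Take the grid debate on any $n$ cells. Both frameworks have $s+t+1=k$ values. Let $G$ be a defeat graph of both.

Consider an audience that induces $G$ in $\VAF^\circ$. Let $x_i$ be its lowest value among $x_1,\dots,x_s$, and let $y_j$ be its highest value among $y_1,\dots,y_t$. This audience keeps $r_i$ and $c_j$, so both are in $G$.

Now consider an audience $\succ$ that induces $G$ in $\VAF^\star$. It keeps $c_j$ and $r_i$, so $y_j\succ z\succ x_i$. Hence it keeps all of $B_{ij}$. Lemma~\ref{lem:bundle} applies, and
\[
\frac{2M(n-1)}{n(M+4)}\ \ge\ 2-\frac2n-\varepsilon
\]
when $M$ is large enough.
\end{proof}

The condition $n\le h_{k-1}$ is equivalent to $k\ge\lceil2\sqrt n\rceil+1$. Since the theorem concerns every common defeat graph, randomising among admissible outputs does not help.

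This answers the question of \cite{LDG19}. For large $M$, a closest defeat graph of either framework is not a defeat graph of the other. No modification of distance minimisation can repair this while keeping a ratio below $2-2/n$.

\begin{example}
(Continuation of Example~\ref{ex:grid}.) Let $s=t=10$, so that there are $100$ agents and $21$ values. A rule that is told $\VAF^\star$ can return the empty graph, and then at least $90$ agents agree with each of its decisions. A rule that must also allow for $\VAF^\circ$ has to include an attack that $99$ agents block. The target of this attack is unattacked in the graphs of these $99$ agents, but it is rejected in the collective graph under the grounded, preferred and stable semantics.
\end{example}

\subsection{Preference aggregation}

Suppose now that the framework is known. The defeat graphs still do not reveal all comparisons between unlinked values. A unanimous rule that is interpretation independent must allow for every agreement that might be hidden there. We show that this can leave it no choice but to copy an agent.

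Call an attack \emph{isolated} if its two values are distinct and occur in the type of no other attack. The proof below chains isolated attacks together by unanimous comparisons, a device familiar from proofs of Arrow's theorem.

\begin{theorem}\label{thm:copy}
Fix $\ell\ge2$ isolated attacks of a $k$-VAF, and let $\mathbf P$ be a profile of audiences in which no two agents keep the same subset of these attacks. Let $\mathbf{AF}$ be the induced profile. Suppose that $G$ is either
\begin{enumerate}
\item[(a)] the defeat graph induced by $F(\mathbf P)$, where $F$ is unanimous and interpretation independent on this framework, or
\item[(b)] the output of a $k$-preserving rule on $\mathbf{AF}$.
\end{enumerate}
Then $G$ is one of the graphs in $\mathbf{AF}$.
\end{theorem}

\begin{proof}
In both cases $G$ is induced by some audience $\succ$. Let $O$ be the digraph on $V$ with an arc $(u,v)$ for all linked values $u\succ v$. Define $O_i$ in the same way from the audience $\succ_i$ of agent $i$. Let $U$ be a set of arcs between distinct, unlinked values, each of which is carried by some argument. We claim that
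\begin{equation}\label{eq:claim}
\text{if $O_i\cup U$ is acyclic for every $i$, then $O\cup U$ is acyclic.}
\end{equation}
Choose audiences $\mathbf P'$ extending the digraphs $O_i\cup U$. They induce $\mathbf{AF}$. In case (a), the audience $F(\mathbf P')$ extends $O$ by interpretation independence, and it extends $U$ by unanimity. In case (b), add to the framework an attack of type $(v,u)$ for each $(u,v)\in U$. All audiences in $\mathbf P'$ block the new attacks, so the enlarged $k$-VAF justifies $\mathbf{AF}$. Hence some audience induces $G$ in it. As $G$ contains no new attack, this audience extends $O\cup U$. This proves \eqref{eq:claim}.

Name the values of the $m$-th isolated attack $u_m,v_m$ so that $u_m\succ v_m$. Call agent $i$ a \emph{match} if $u_m\succ_i v_m$ for all $m\in[\ell]$. By assumption there is at most one match.

Suppose that there is none, and take $U=\{(v_1,u_2),\dots,(v_{\ell-1},u_\ell),(v_\ell,u_1)\}$. In $O_i\cup U$, the $2\ell$ values form a component whose underlying graph is a cycle. The arcs of $U$ point one way around it, and at least one arc of $O_i$ points the other way. So every $O_i\cup U$ is acyclic. But $O\cup U$ has a directed cycle, contradicting \eqref{eq:claim}.

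So there is exactly one match $j$. Suppose that $G\ne\AF_j$. Then there are linked values $x,y$ with $x\succ_j y$ and $y\succ x$. They are not among the $u_m,v_m$, since $j$ is a match. Take
\[
U=\{(x,u_1),(v_1,u_2),\dots,(v_{\ell-1},u_\ell),(v_\ell,y)\}.
\]
A directed cycle in $O_i\cup U$ must use an arc of $U$. The inner vertices of the path $x,u_1,v_1,\dots,u_\ell,v_\ell,y$ have degree two, so the cycle follows this whole path from $x$ to $y$ and then returns to $x$ inside $O_i$. The first part requires $i=j$, and the second requires $y\succ_i x$. These are incompatible, so every $O_i\cup U$ is acyclic. In $O\cup U$, however, the path and the arc $(y,x)$ form a directed cycle. This again contradicts \eqref{eq:claim}.
\end{proof}

If the audiences are independent and uniformly random, the hypothesis fails with probability at most $\binom n2 2^{-\ell}$. So on a framework with many isolated attacks, all these rules copy an agent on almost every profile. Combining the theorem with the grid debate gives our second lower bound.

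\begin{corollary}\label{cor:pref}
Let $n\ge3$, $k\ge\lceil2\sqrt n\rceil+2\lceil\log_2n\rceil$ and $\varepsilon>0$. There are a $k$-VAF and a profile of $n$ audiences on which every unanimous preference aggregation rule that is interpretation independent on this framework yields backing at most $1/n$ and cost at least $2-2/n-\varepsilon$ times the optimum.
\end{corollary}

\begin{proof}
Choose $s,t$ with $s+t=\lceil2\sqrt n\rceil$ and $|s-t|\le1$. Then $s,t\ge2$ and $st\ge n$. Take $\VAF^\circ$ without the unused value $z$, and add $\ell=\lceil\log_2n\rceil$ isolated attacks on new arguments and new values. Extend the audiences so that the agents keep different subsets of the new attacks. By Theorem~\ref{thm:copy}, the collective graph is a submitted graph, so it contains a bundle. The new attacks raise the optimum by at most $n\ell$. Now apply Lemma~\ref{lem:bundle} with $M$ large.
\end{proof}

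\subsection{Retrieved orderings}

The third method of \cite{LDG19} fixes a framework, selects audiences that explain the submitted graphs in it, and aggregates them. If the framework is only guessed from the profile, Theorem~\ref{thm:graph} still applies: an output that beats its bounds is unexplained by one of the two frameworks of the grid debate. If the true framework is given, the method can return an optimal defeat graph. The remaining obstacle is computational.

Let $\fvs(H)$ be the least number of vertices whose deletion makes the digraph $H$ acyclic. We use the following consequence of Theorem~1.1 of \cite{Sve13}.

\begin{theorem}[\cite{Sve13}]\label{thm:sve}
Assume the Unique Games Conjecture. For every $0<\eta<1/2$ it is NP-hard to distinguish digraphs $H=(W,E)$ with $\fvs(H)\le\eta|W|$ from those with $\fvs(H)\ge(1-\eta)|W|$.
\end{theorem}

A proof of the conjecture has been announced in the preprint \cite{OAI26}. We keep it as an explicit assumption, and use it only in the next statement.

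\begin{proposition}\label{prop:hard}
Assume the Unique Games Conjecture, and fix $n\ge3$ and $0<\varepsilon\le1-2/n$. Given a framework and $n$ audiences, it is NP-hard to find a defeat graph of cost at most $2-2/n-\varepsilon$ times the optimum. This holds even if every argument has its own value.
\end{proposition}

\begin{proof}
Given $H=(W,E)$, create arguments $w^0,\dots,w^n$ for each $w\in W$, all with distinct values. Add \emph{chain attacks} $w^{i-1}\to w^i$ for $i\in[n]$, and a \emph{connecting attack} $v^n\to w^0$ for each $(v,w)\in E$. Agent $i$ ranks the values by the superscripts of their arguments, in the order $i,i+1,\dots,n,0,\dots,i-1$, and breaks ties arbitrarily. She blocks exactly the attacks $w^{i-1}\to w^i$ for $w\in W$. So a defeat graph that omits $b$ chain attacks and $b'$ connecting attacks has cost
\[
n|W|+(n-2)b+nb'.
\]

Every defeat graph is acyclic, since the values are distinct. Hence the vertices $w$ for which some omitted attack starts in $\{w^0,\dots,w^n\}$ meet every cycle of $H$, and $b+b'\ge\fvs(H)$. Conversely, remove $w^0\to w^1$ for each $w$ in a smallest set that meets every cycle of $H$. The remaining attacks form an acyclic graph, so some audience keeps all of them. Therefore the optimum is $n|W|+(n-2)\fvs(H)$.

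The optima in the two cases of Theorem~\ref{thm:sve} are separated by the factor
\[
\frac{n+(n-2)(1-\eta)}{n+(n-2)\eta},
\]
which exceeds $2-2/n-\varepsilon$ for small $\eta$.
\end{proof}

\section{Representative voters}

We now show that the bounds of Section~3 leave almost no slack. We use two classical facts about undirected graphs.

\begin{theorem}[\cite{Man07,Tur41,MM62}]\label{thm:mantel}
Consider a graph with $k$ vertices, $m$ edges and $T$ triangles.
\begin{enumerate}
\item[(a)] If $T=0$, then $m\le h_k$, with equality only for the complete bipartite graph with sides of sizes $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$.
\item[(b)] $T\ge m(4m-k^2)/(3k)$.
\end{enumerate}
\end{theorem}

\subsection{Backing}

The \emph{reduction} of an acyclic digraph is obtained by deleting every arc $(u,v)$ for which there is a path of length at least two from $u$ to $v$. It has the same reachability relation. Its underlying graph has no triangle, which gives the well-known bound of $h_k$ arcs on $k$ vertices.

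\begin{theorem}\label{thm:backing}
\leavevmode
\begin{enumerate}
\item[(a)] For $k\ge4$, every profile justified by a $k$-VAF contains a graph with backing at least $1/h_k$.
\item[(b)] For $k\ge5$, there is a $k$-preserving rule whose output has backing at least $1/(h_k-1)$ on every profile justified by a $k$-VAF.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Fix a justifying $k$-VAF and audiences inducing the profile, and let $\delta=1/h_k\le1/k$. By Observation~\ref{obs:known}, $S_\delta$ is acyclic. Its reduction has at most $h_k$ arcs, each reversed by fewer than $n/h_k$ agents. So some agent reverses none of them. By transitivity her audience extends $S_\delta$, and her graph has backing at least $\delta$.

(b) Let $\delta=1/(h_k-1)\le1/k$. Call a pair of arguments \emph{settled} if it belongs to fewer than $\delta n$ or to more than $(1-\delta)n$ of the submitted graphs. The rule is as follows. If some submitted graph has backing at least $\delta$, return the first such graph. Otherwise return the graph $G$ that follows the majority on settled pairs and follows agent~$1$ on all other pairs. In both cases the backing is at least $\delta$.

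It remains to show that, in the second case, $G$ is a defeat graph of an arbitrary justifying $k$-VAF. Fix such a framework, with $|V|=k$, and audiences inducing the profile. Let $R$ be the reduction of the acyclic digraph $S_\delta$. Every agent reverses an arc of $R$, since otherwise her graph would have backing at least $\delta$. Each arc is reversed by fewer than $\delta n$ agents, so $R$ has more than $h_k-1$ arcs. By Theorem~\ref{thm:mantel}(a), it has exactly $h_k$ arcs, and its underlying graph is complete bipartite with at least two values on each side.

List the values in an order extending $S_\delta$, and cut the list into maximal runs $L_1,L_2,\dots$ of values from the same side. If there were four runs, one value from each of the first four would give a path of length three in $R$ together with an arc from its start to its end. This is impossible in a reduction, so there are two or three runs.

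We claim that the arcs of $S_\delta$ are exactly the linked pairs that lie in different runs, directed from the earlier run to the later one. Every arc of $R$ leads to a strictly later run, and hence so does every arc of $S_\delta$. All pairs from consecutive runs are arcs of $R$. This leaves the pairs $u\in L_1$, $w\in L_3$ when there are three runs. In that case $L_2$ is a whole side. An agent who ranks $w$ above $u$ reverses $(u,v)$ or $(v,w)$ for each $v\in L_2$, so she reverses at least two arcs of $R$. Summed over all agents, the number of reversed arcs of $R$ is less than $h_k\delta n=n+\delta n$, and every agent contributes at least one. So fewer than $\delta n$ agents rank $w$ above $u$, which proves the claim.

An attack between distinct values is therefore settled exactly when its values lie in different runs. Consider the audience that lists the runs in order and ranks each run as agent~$1$ does. It follows the majority on attacks between different runs, and it follows agent~$1$ on attacks between distinct values of one run. On all remaining pairs of arguments, all defeat graphs agree with each other and hence with $G$. So this audience induces $G$.
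\end{proof}

Part (a) is exact for representative-voter rules. In the grid debate with $s+t=k$ and $n=st=h_k$, the framework $\VAF^\circ$ is a $k$-VAF and every submitted graph contains a bundle. Thus the rule in part (b) has a strictly better guarantee than any representative-voter rule.

Let $\kappa(n)$ be the least $k$ for which some $n$-agent profile, justified by a $k$-VAF, forces backing at most $1/n$ on every $k$-preserving rule. When the framework is known, the corresponding number is $n$, by Observation~\ref{obs:known} and the example after it.

\begin{corollary}\label{cor:kappa}
For $n\ge5$,
\[
\lceil2\sqrt{n+1}\,\rceil\ \le\ \kappa(n)\ \le\ \lceil2\sqrt n\,\rceil+1 .
\]
The two bounds coincide when $n=h_m$ with $m\ge5$. In particular, $\kappa(s^2)=2s+1$ for all $s\ge3$.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:graph}. With at most four values, Theorem~\ref{thm:backing}(a) gives backing at least $1/4>1/n$. With $k\ge5$ values, part (b) shows that $h_k-1\ge n$ is necessary, that is, $k\ge2\sqrt{n+1}$. For $n=h_m$ both bounds equal $m+1$.
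\end{proof}

\subsection{Cost}

The counting argument above does not suffice for cost. An arc of the reduction may carry few attacks, while a deleted arc carries many. We need the following weighted form of Mantel's theorem.

\begin{lemma}\label{lem:weighted}
Let $k\ge12$, and let $\alpha_{uv}$, for $1\le u<v\le k$, be non-negative numbers with sum $1$. Then
\[
\sum_{u<v}\alpha_{uv}^2+\sum_{u<v<w}\alpha_{uw}\min(\alpha_{uv},\alpha_{vw})\ \ge\ \frac1{h_k}.
\]
\end{lemma}

\begin{proof}
Write $h=h_k$. Every graph on $k$ vertices with $m$ edges and $T$ triangles satisfies
\begin{equation}\label{eq:super}
m-T/4\le h .
\end{equation}
This is clear if $m\le h$. If $m=h+d$ with $d\ge1$, then $m>k^2/4\ge3k$ and $4m-k^2\ge4d-1$. Theorem~\ref{thm:mantel}(b) gives $T>4d-1$, so $T\ge4d$.

For each pair $e$, put $\beta_e=\min(h\alpha_e,1)$ and $\pi_e=2\beta_e-\beta_e^2$. Then $0\le\pi_e\le1$ and
\[
2h\alpha_e-h^2\alpha_e^2\ \le\ \pi_e\ \le\ 2h\alpha_e .
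\]
Form a random graph on $[k]$ by including each pair $e$ independently with probability $\pi_e$. Then
\begin{align*}
\mathbb E[m]&\ \ge\ 2h-h^2\sum_{u<v}\alpha_{uv}^2,\\
\mathbb E[T]&\ \le\ \sum_{u<v<w}\pi_{uw}\min(\pi_{uv},\pi_{vw})\ \le\ 4h^2\sum_{u<v<w}\alpha_{uw}\min(\alpha_{uv},\alpha_{vw}).
\end{align*}
Let $Q$ be the left-hand side in the lemma. Taking expectations in \eqref{eq:super} gives $2h-h^2Q\le h$, so $Q\ge1/h$.
\end{proof}

\begin{theorem}\label{thm:cost}
Let a $k$-VAF justify a profile of $n\ge2$ graphs. A submitted graph of least cost has cost at most $(2-2/n)\opt(\VAF)$. If $k\ge12$, its cost is also at most $(2-2/h_k)\opt(\VAF)$.
\end{theorem}

\begin{proof}
Number the values so that $1\succ2\succ\dots\succ k$ induces an optimal defeat graph, and fix audiences $\succ_i$ inducing the profile. For a linked pair $e=uv$ with $u<v$, let $\omega_e$ be the number of attacks of type $(u,v)$ or $(v,u)$. Let $D_i$ be the set of linked pairs $uv$ with $u<v$ and $v\succ_i u$. Let $p_e$ be the fraction of agents $i$ with $e\in D_i$. Counting disagreements pair by pair gives
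\begin{equation}\label{eq:cost}
\opt(\VAF)=\sum_i\sum_{e\in D_i}\omega_e,
\qquad
\cost(\AF_i)=\opt(\VAF)+n\sum_{e\in D_i}\omega_e(1-2p_e).
\end{equation}
If some $D_i$ contains no pair with $p_e<1/2$, then $\AF_i$ is optimal and we are done. Otherwise, choose for each agent a pair $e(i)\in D_i$ with the least $p_e$. Put $\mu_i=p_{e(i)}<1/2$ and $\mu=\frac1n\sum_i\mu_i$.

Let $\Delta=\min_i\cost(\AF_i)-\opt(\VAF)\ge0$. By \eqref{eq:cost}, we have $\Delta\le n(1-2\mu_i)\sum_{e\in D_i}\omega_e$ for each $i$. The function $1/(1-2x)$ is convex for $x<1/2$, so
\[
\opt(\VAF)\ \ge\ \frac1n\sum_i\frac{\Delta}{1-2\mu_i}\ \ge\ \frac{\Delta}{1-2\mu}.
\]
Hence the least cost of a submitted graph is at most $(2-2\mu)\opt(\VAF)$. Since $e(i)\in D_i$, each $\mu_i$ is at least $1/n$. This gives the first, folklore, bound.

For the second bound we show that $\mu\ge1/h_k$. For every pair $e$ of values, let $\alpha_e$ be the fraction of agents with $e(i)=e$. These numbers sum to $1$ and vanish on unlinked pairs. Double counting gives
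\begin{equation}\label{eq:mu}
\mu=\sum_{e\text{ linked}}\alpha_ep_e=\frac1n\sum_i\sum_{e\in D_i}\alpha_e .
\end{equation}
Take an agent with $e(i)=uw$, and a value $v$ with $u<v<w$. Since $w\succ_i u$, we have $v\succ_i u$ or $w\succ_i v$. If $\min(\alpha_{uv},\alpha_{vw})>0$, then both $uv$ and $vw$ are linked, so one of them is in $D_i$. The pairs obtained for different $v$ are distinct, and they differ from $uw$. Therefore
\[
\sum_{e\in D_i}\alpha_e\ \ge\ \alpha_{uw}+\sum_{v:\,u<v<w}\min(\alpha_{uv},\alpha_{vw}).
\]
A fraction $\alpha_{uw}$ of the agents has $e(i)=uw$. So, by \eqref{eq:mu}, $\mu$ is at least the left-hand side in Lemma~\ref{lem:weighted}, and $\mu\ge1/h_k$.
\end{proof}

The rule that returns a submitted graph of least cost is the average-voter rule of \cite{EG14}. It runs in polynomial time and needs neither the framework nor $k$. For $k\ge12$ its ratio on $k$-VAFs is exactly $2-2/h_k$, and no representative-voter rule has a smaller one. This follows from Lemma~\ref{lem:bundle}, applied to $\VAF^\circ$ with $s+t=k$ and $n=st=h_k$.

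We can now collect the results. Let $b(k)$ be the largest backing, and $\rho(k)$ the smallest ratio, that a $k$-preserving rule can guarantee on $k$-VAFs for all numbers of agents. The two measures are optimised separately.

\begin{corollary}\label{cor:summary}
For $k\ge12$,
\[
\frac1{h_k-1}\le b(k)\le\frac1{h_{k-1}}
\qquad\text{and}\qquad
2-\frac2{h_{k-1}}\le\rho(k)\le2-\frac2{h_k}.
\]
Thus $b(k)=(4+o(1))/k^2$ and $\rho(k)=2-(8+o(1))/k^2$. The same two asymptotic formulas hold, in the worst case over $k$-VAFs, for unanimous preference aggregation rules that are chosen for the given framework and are interpretation independent on it. For a fixed number $n$ of agents with $3\le n\le h_{k-1}$, the smallest ratio of a $k$-preserving rule is exactly $2-2/n$.
\end{corollary}

\begin{proof}
The guarantees are Theorems~\ref{thm:backing} and~\ref{thm:cost}. The limits for graph aggregation are Theorem~\ref{thm:graph}, with $n=h_{k-1}$ or with the given $n$. For preference aggregation, the guarantees of representative-voter rules carry over as described in Section~2.1, and Corollary~\ref{cor:pref} applies for large $k$ with $n=\lfloor(k-4\lceil\log_2k\rceil)^2/4\rfloor$.
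\end{proof}

\section{Conclusion and Perspectives}

Lisowski, Doutre and Grandi concluded that justified aggregation needs the underlying framework. We have measured this need. Without the framework, about $2\sqrt n$ values suffice to force a decision against $n-1$ of the $n$ agents. With it, $n$ values are required. Uncertainty between just two assignments of values also rules out every approximation ratio below that of the best submitted graph. Representative-voter rules, which \cite{LDG19} mentions as a way around its impossibility results, are therefore within one value of optimal for both of our measures when $k\ge12$.

Some gaps remain. We have located $1/b(k)$ between $h_{k-1}$ and $h_k-1$, but we have not determined it or $\rho(k)$ exactly. Lemma~\ref{lem:weighted} is proved only for $k\ge12$. It would also be useful to know the complexity of deciding whether a given graph is a defeat graph of every framework that justifies a profile, since an efficient test would let a rule depart from the submitted graphs when this is safe. Finally, our positive results use strict audiences and one value per argument, and it is open how they change when either assumption is dropped.

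\end{document}
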